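# The Price of Query Constraints in Softmax Models and Leverage Score Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax models and leverage score models answer each query with one random index. Binary hypothesis testing for them is studied under a constraint on the queries: a bound on the energy for softmax models, and a bound on the range of the row weights for leverage score models. We ask how much harder testing can become when the constraint is tightened by a factor $\lambda$, and give matching upper and lower bounds for both models.

For softmax models with $n$ outputs, the sample complexity grows by a worst-case factor of $\Theta(\lambda^2n^{1-1/\lambda})$, and no dimension-free bound exists. Leverage score models obey a dimension-free power law. If $N$ queries of range $K$ suffice, then the worst-case sample complexity at range $k=K/\lambda\ge2$ is $(\Theta(N))^{\gamma}$, where $\gamma$ is an explicit ratio of elliptic integrals. As $k\to\infty$ the exponent tends to $\pi/(2\arcsin\lambda^{-1/2})$, so halving a large range squares the sample complexity. For matrices with $d$ columns, the worst-case factor is $(\Theta(\lambda))^{2d-1}$.

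## 1 Introduction

Softmax distributions are the basic component of attention, and leverage score distributions are the basic sampling tool of randomized linear algebra. Gu, Song and Yin [GSY25] treat both as black boxes that receive a vector and return a random index. They study the number of queries needed to tell two such boxes apart.

They observe that, without a restriction on the input, one extreme query can separate two nearly equal matrices. They therefore constrain the queries and treat the constraint as a given constant. But the constraint is a choice, made by whoever designs the interface or fixes the numerical precision. This leads to the question of this paper.

> *If two models can be distinguished with $N$ queries, how many queries are needed after the constraint is tightened by a factor $\lambda$?*

Both models are parameterized by a matrix $A\in\mathbb R^{n\times d}$ with rows $a_i^\top$. On input $x\in\mathbb R^d$ with $\|x\|_2\le E$, the model $\mathtt{SoftMax}_A$ returns $i$ with probability proportional to $\exp(a_i^\top x)$. On input $s\in\mathbb R^n$ with $c\le s_i^2\le C$, the model $\mathtt{Leverage}_A$ returns $i$ with probability proportional to the $i$-th leverage score of $\mathrm{Diag}(s)^{-1}A$. We call $E$ the *energy* and $C/c$ the *range*.

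The lower bounds in [GSY25, Theorems 3.2 and 4.2] are proportional to $E^{-2}$ and to $c/C$. They suggest that tightening costs a factor $\lambda^2$ in the first model and a factor $\lambda$ in the second. We show that the worst-case costs are much larger, and that they take different forms in the two models.

### 1.1 Main Result

**Theorem 1.1** (Informal statement of Theorem 3.1). *Dividing the energy by $\lambda$ multiplies the sample complexity of distinguishing two softmax models by $O(\lambda^2n^{1-1/\lambda})$. This is tight for all $n\ge2$, $d\ge1$ and $\lambda>1$.*

For $1<k<K$, define

$$
\gamma=\gamma(k,K)=\frac{\int_0^1\big((1-y^2)(1-y^2/k^2)\big)^{-1/2}\,\mathrm dy}{\int_0^{\sqrt{k/K}}\big((1-y^2)(1-y^2/k^2)\big)^{-1/2}\,\mathrm dy}.\tag{1}
$$

**Theorem 1.2** (Informal statement of Theorems 4.1 and 4.2). *Let $2\le k<K=\lambda k$.*

1. *Two leverage score models of any dimensions that can be distinguished with $N$ queries of range $K$ can be distinguished with $(O(N))^\gamma$ queries of range $k$ (Upper bound).*
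2. *For every $N$ above an absolute constant, some such pair needs $(\Omega(N))^\gamma$ queries of range $k$ (Lower bound).*
3. *For matrices with $d$ columns, the worst-case ratio of the two sample complexities is $(\Theta(\lambda))^{2d-1}$.*

*All hidden constants are absolute.*

On $[0,1]$, the factor $(1-y^2/k^2)^{-1/2}$ increases from $1$ to $(1-k^{-2})^{-1/2}$. Hence

$$
\frac{\pi}{2\arcsin\lambda^{-1/2}}\le\gamma\le\frac{1}{\sqrt{1-k^{-2}}}\cdot\frac{\pi}{2\arcsin\lambda^{-1/2}}.
$$

Halving the range gives $\gamma=2+O(k^{-2})$, and quartering it gives $\gamma=3+O(k^{-2})$. In general $\gamma=\Theta(\sqrt\lambda)$ for $k\ge2$.

### 1.2 Related Work

**Hypothesis Testing.** The closest work is [GSY25]. It introduces both testing problems and characterizes their sample complexity under one fixed constraint. We know of no earlier comparison between two constraint levels. Pensia, Jog and Loh [PJL24] answer a question of the same type for communication constraints, where the worst-case price is a logarithmic factor. Conditional sampling [CFGM13, CRS15] resembles the leverage score model with $d=1$ and unbounded range.

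**Softmax and Leverage Scores.** Rescaling a softmax input is known as temperature scaling; see [ML26] for its basic properties. Leverage scores are the marginals of a determinantal point process [DM21]. The signed cycle in our fixed-dimension lower bound is adapted from the lower bound for learning such processes in [UBMR17].

**Analytic Continuation.** Extrapolating a bounded holomorphic function loses accuracy according to a power law, governed by the classical two-constants theorem [Ran95]. Sharp forms appear in [DT19, Tre20, GH20]. Our scalar extremal function is a conformal transplant of the Chebyshev example of [DT19]. The Stieltjes representation in our upper bound is familiar from the theory of two-phase composites [GP83]. Complex analysis has also given sharp sample complexity exponents for population recovery [PSW17, DOS20]. We claim no novelty for these tools. Section 5 describes what is needed beyond them.

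**Roadmap.** Section 2 gives the definitions. Section 3 treats softmax models and Section 4 treats leverage score models. Section 5 discusses the results and Section 6 lists open questions. Appendix A contains the deferred proofs.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|_F$ for the Frobenius norm, $\succeq$ for the positive semidefinite order, and $e_j$ for the standard basis vectors. Powers of vectors are taken entrywise. Let $\mathcal D=\mathbb C\setminus(-\infty,0]$. Square roots and arguments of points of $\mathcal D$ are principal.

### 2.2 Information Theory

For distributions $p,q$ on $[n]$, let

$$
H^2(p,q)=\tfrac12\|\sqrt p-\sqrt q\|_2^2,\qquad \mathrm{TV}(p,q)=\tfrac12\|p-q\|_1.
$$

The Hellinger distance $H$ is a metric, and $H^2\le\mathrm{TV}\le\sqrt2H$.

### 2.3 Softmax Model

**Definition 2.1.** The distribution $\mathtt{SoftMax}_A(x)$ has masses $\exp(a_i^\top x)/\sum_j\exp(a_j^\top x)$. For $A,B\in\mathbb R^{n\times d}$, set

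$$
N^{\rm sm}_E(A,B)=\Big(\max_{\|x\|_2\le E}H^2\big(\mathtt{SoftMax}_A(x),\mathtt{SoftMax}_B(x)\big)\Big)^{-1}.
$$

### 2.4 Leverage Score Model

Matrices defining leverage score models have full column rank. We describe a query $s$ by its weights $w_i=s_i^{-2}$ and write $W=\mathrm{Diag}(w)$. The output distribution is

$$
p^A_i(w)=\frac{w_i}{d}\,a_i^\top(A^\top WA)^{-1}a_i.
$$

It does not change if $w$ is multiplied by a positive scalar, or if $A$ is replaced by $AR$ with $R$ invertible. So the constraint $c\le s_i^2\le C$ amounts to $w\in[1,\kappa]^n$ with $\kappa=C/c$.

**Definition 2.2.** The *range* of $w$ is $\max_iw_i/\min_iw_i$. For $A,B\in\mathbb R^{n\times d}$, set

$$
N_\kappa(A,B)=\Big(\max_{w\in[1,\kappa]^n}H^2\big(p^A(w),p^B(w)\big)\Big)^{-1}.
$$

### 2.5 Hypothesis Testing

A tester knows $A$ and $B$ and queries one of the two models, possibly adaptively. It must name the model with probability at least $2/3$ under each hypothesis.

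**Lemma 2.3** ([GSY25, Theorems 3.1 and 4.1]). *The sample complexity is $\Theta(N^{\rm sm}_E(A,B))$ for softmax models at energy $E$, and $\Theta(N_\kappa(A,B))$ for leverage score models at range $\kappa$. The constants are absolute.*

We state our results in terms of these quantities, so all our lower bounds hold for adaptive testers. Suprema of ratios are taken over pairs for which the denominator is finite.

## 3 Softmax Model

Section 3.1 states the result. Sections 3.2 and 3.3 prove its two halves.

### 3.1 General Result

**Theorem 3.1.** *For all $n\ge2$, $d\ge1$, $E>0$ and $\lambda>1$,*

$$
\frac18\lambda^2n^{1-1/\lambda}\le\sup_{A,B\in\mathbb R^{n\times d}}\frac{N^{\rm sm}_{E/\lambda}(A,B)}{N^{\rm sm}_E(A,B)}\le\lambda^2n^{1-1/\lambda}.
$$

*Moreover, for $n\ge4$ there is a pair with $N^{\rm sm}_E\le32$ and $N^{\rm sm}_{E/\lambda}\ge(n-1)^{1-1/\lambda}$.*

The last statement shows that no function of $N^{\rm sm}_E$ and $\lambda$ alone bounds $N^{\rm sm}_{E/\lambda}$.

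### 3.2 Lower Bound

*Proof of the lower bounds in Theorem 3.1.* By rescaling and appending zero columns, we may assume $E=\lambda$ and $d=1$. Let $b=\lambda^{-1}\log(n-1)$ and $\sigma(y)=e^y/(e^y+n-1)$, and take $A=be_1\in\mathbb R^{n\times1}$. The output is $1$ with probability $\sigma(bx)$, and is otherwise uniform on the other indices. Note that

$$
\sigma(b\lambda)=\tfrac12,\qquad \sigma(bx)\le(n-1)^{1/\lambda-1}\quad\text{for }|x|\le1.
$$

First take $B=(b+\eta)e_1$. As $\eta\to0$, uniformly for $|x|\le\lambda$, the squared Hellinger distance at $x$ is

$$
\tfrac18\eta^2x^2\sigma(bx)(1-\sigma(bx))+o(\eta^2).
$$

Comparing $x=\lambda$ with $|x|\le1$ shows that the supremum is at least $\frac14\lambda^2(n-1)^{1-1/\lambda}\ge\frac18\lambda^2n^{1-1/\lambda}$.

Next take $B=0$ and $n\ge4$. At $x=\lambda$ we have $\mathrm{TV}\ge1/4$, so $H^2\ge1/32$. For $|x|\le1$ we have $H^2\le|\sigma(bx)-\sigma(0)|\le(n-1)^{1/\lambda-1}$. ∎

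### 3.3 Upper Bound

*Proof of the upper bound in Theorem 3.1.* For positive vectors $u$, let $\Psi(u)=u^\lambda/\|u^\lambda\|_2$. For every $A$, this map sends $\sqrt{\mathtt{SoftMax}_A(x/\lambda)}$ to $\sqrt{\mathtt{SoftMax}_A(x)}$. At a unit vector $u$, its derivative has operator norm at most

$$
\frac{\lambda\|u\|_\infty^{\lambda-1}}{\|u\|_{2\lambda}^{\lambda}}\le\frac{\lambda}{\|u\|_{2\lambda}}\le\lambda n^{\frac12-\frac1{2\lambda}}=:\Lambda,
$$

where the last step is Hölder's inequality.

Suppose two positive unit vectors form an angle $\theta$, and their images form an angle $\theta'$. Integrating along the great-circle arc between them gives $\theta'\le\Lambda\theta$. Since $\Lambda\ge1$, concavity of the sine gives

$$
\sin(\theta'/2)\le\Lambda\sin(\theta'/(2\Lambda))\le\Lambda\sin(\theta/2).
$$

Two distributions whose square roots form an angle $\theta$ have $H=\sqrt2\sin(\theta/2)$. So the squared Hellinger distance at $x$ is at most $\Lambda^2$ times the one at $x/\lambda$. Maximizing over $x$ finishes the proof. ∎

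## 4 Leverage Score Model

Section 4.1 states the results. Section 4.2 constructs the hard pairs, and Section 4.3 shows how to turn a wide query into a narrow one. Throughout, $1<k<K$, $\lambda=K/k$, and $\gamma>1$ is given by (1).

### 4.1 General Result

**Theorem 4.1** (Dimension-free law). *Let $c_k=\exp\big(-2\pi/\sqrt{1-k^{-2}}\big)$.*

1. *For every $N\ge64$ there are $A,B\in\mathbb R^{n\times d}$, with $d=O(k^3N^{\gamma/2})$ and $n=O(d^2)$, such that*
$$N_K(A,B)\le N\qquad\text{and}\qquad N_k(A,B)\ge c_k\,(N/64)^\gamma.$$
2. *For all $n,d$ and all $A,B\in\mathbb R^{n\times d}$,*
$$N_k(A,B)\le\big(4N_K(A,B)\big)^\gamma.$$

Thus $\gamma$ is the exact exponent for all $1<k<K$. For $k\ge2$ we have $c_k\ge e^{-8}$, so the constants are absolute.

When $d$ is fixed, the loss is a multiplicative factor.

**Theorem 4.2** (Fixed dimension). *For $k\ge2$, $d\ge1$ and $n\ge2d$,*

$$
\lambda^{2d-1}\le\sup_{A,B\in\mathbb R^{n\times d}}\frac{N_k(A,B)}{N_K(A,B)}\le d^2(8\lambda)^{2d-1}.
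$$

We prove Theorem 4.2 in Appendix A.5.

### 4.2 Lower Bound

A tester controls $n$ separate weights. We first build matrices on which all these weights act, up to a small error, through a single number.

Let $X\subseteq\{\pm1\}^d$ be a multiset of size $m=O(d^2)$ such that any four coordinates of a uniform $x\in X$ are independent unbiased signs. Such multisets exist by [ABI86]. (The full cube also works, at the cost of more rows.)

For $g\in[0,1]^d$, let $D_1=\mathrm{Diag}(g)$ and $D_0=I-D_1$. Define $A(g)\in\mathbb R^{2m\times d}$ by its rows

$$
a_{x,b}=m^{-1/2}D_b^{1/2}x,\qquad x\in X,\ b\in\{0,1\}.
$$

Then $A(g)^\top A(g)=I$. For $t>0$, let

$$
f_g(t)=\frac1d\sum_{j=1}^d\frac{g_jt}{1-g_j+g_jt}.
$$

Given a query $w$, let $\bar w_b=\mathbb E_x[w_{x,b}]$ and $t=\bar w_1/\bar w_0$. Define a distribution $\tilde p^g(w)$ in two steps. Choose $b=1$ with probability $f_g(t)$, and $b=0$ otherwise. Then choose $x$ with probability proportional to $w_{x,b}$. Only the first step depends on $g$.

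**Lemma 4.3.** *Let $w\in[1,\kappa]^{2m}$ and suppose $f_g(t)\in[\frac14,\frac34]$. Then*

$$
H\big(p^{A(g)}(w),\tilde p^g(w)\big)\le6\kappa^3/d.
$$

*If $w_{x,b}$ depends only on $b$, the two distributions are equal.*

The proof is in Appendix A.2. We next need two vectors $g$ whose functions $f_g$ are close on $[1/k,k]$ and far apart at $K$.

**Lemma 4.4.** *There is $r_0\in\big(0,\pi/\sqrt{1-k^{-2}}\,\big]$ with the following property. For every $r\in\{0,r_0,2r_0,\dots\}$ and every $d$ divisible by $4$, there are $g^+,g^-\in[0,1]^d$ such that the functions $f_\pm=f_{g^\pm}$ take values in $[\frac14,\frac34]$ and*

$$
\max_{t\in[1/k,k]}|f_+(t)-f_-(t)|\le\frac{e^{-r}}2+\frac2d,\qquad f_+(K)-f_-(K)\ge\frac{e^{-r/\gamma}}4-\frac2d.
$$

The proof is in Appendix A.3.

*Proof of Theorem 4.1, part 1.* Let $r$ be the largest multiple of $r_0$ with $64e^{2r/\gamma}\le N$. Then

$$
c_k(N/64)^\gamma\le e^{2r}\le(N/64)^\gamma.
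$$

Let $d$ be the least multiple of $4$ with $d\ge28k^3e^r$. Take $A=A(g^+)$ and $B=A(g^-)$, built from the same $X$.

The distance $H(\tilde p^{g^+}(w),\tilde p^{g^-}(w))$ equals the Hellinger distance between Bernoulli laws with means $f_+(t)$ and $f_-(t)$. For means $y,y'\in[\frac14,\frac34]$, the square of that distance is

$$
\frac{(y-y')^2}2\left(\frac1{(\sqrt y+\sqrt{y'})^2}+\frac1{(\sqrt{1-y}+\sqrt{1-y'})^2}\right).
$$

Each denominator is at least $1$, and their sum is at most $4$. So the distance lies between $|y-y'|/\sqrt2$ and $|y-y'|$.

For any $w\in[1,k]^{2m}$ we have $t\in[1/k,k]$, and therefore

$$
H(p^A(w),p^B(w))\le\frac{12k^3}d+\frac{e^{-r}}2+\frac2d\le e^{-r}.
$$

The first step is the triangle inequality with Lemmas 4.3 and 4.4, and the second is the choice of $d$. Hence $N_k\ge e^{2r}$.

Now take $w_{x,0}=1$ and $w_{x,1}=K$ for all $x$. The equality case of Lemma 4.3 gives

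$$
H(p^A(w),p^B(w))\ge\frac1{\sqrt2}\left(\frac{e^{-r/\gamma}}4-\frac{e^{-r}}{14}\right)\ge\frac{e^{-r/\gamma}}8.
$$

Hence $N_K\le64e^{2r/\gamma}\le N$. ∎

### 4.3 Upper Bound

Given $w\in[1,K]^n$, define

$$
\theta_i=\frac{w_i-1}{K-1}\in[0,1],\qquad w_i(t)=1-\theta_i+\theta_it.\tag{2}
$$

Then $w(K)=w$. For $t\in[1/k,k]$, every entry of $w(t)$ lies between $1$ and $t$, so $w(t)$ has range at most $k$. We will choose $t$ at random, using the following form of the two-constants theorem. Its proof is in Appendix A.4.

**Lemma 4.5.** *There is a probability measure $\nu$ on $[1/k,k]$, depending only on $k$ and $K$, such that $\gamma\,u(K)\le\int u\,\mathrm d\nu$ for every subharmonic function $u\le0$ on $\mathcal D$.*

**Theorem 4.6.** *For all $A,B\in\mathbb R^{n\times d}$ and all $w\in[1,K]^n$,*

$$
\int H^2\big(p^A(w(t)),p^B(w(t))\big)\,\mathrm d\nu(t)\ \ge\ \frac2{\gamma^2}\left(\frac{H^2(p^A(w),p^B(w))}2\right)^{\gamma}.
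$$

*Proof.* Write $p(t)=p^A(w(t))$, $q(t)=p^B(w(t))$ and $H(t)=H(p(t),q(t))$. Discard the indices at which both matrices have a zero row. For $t>0$, define

$$
\mu_i(t)=\big(\sqrt{p_i(t)}+\sqrt{q_i(t)}\big)^2,\qquad \varphi_i(t)=\frac{\sqrt{p_i(t)}-\sqrt{q_i(t)}}{\sqrt{p_i(t)}+\sqrt{q_i(t)}}.
$$

Then $\sum_i\mu_i\varphi_i^2=2H^2$ and $\sum_i\mu_i\le4$. We bound the two factors separately.

**Bound for $\varphi_i$.** We claim that $\varphi_i$ extends to a holomorphic function on $\mathcal D$ with $|\varphi_i|\le1$. If one of the two $i$-th rows is zero, then $\varphi_i$ is the constant $\pm1$. So assume both are nonzero.

We may assume $A^\top A=I$. The matrix $A^\top\mathrm{Diag}(\theta)A$ then has eigenvalues $g_j\in[0,1]$, with orthonormal eigenvectors $v_j$. Thus

$$
\alpha(t):=a_i^\top(A^\top W(t)A)^{-1}a_i=\sum_{j=1}^d\frac{\langle a_i,v_j\rangle^2}{1-g_j+g_jt}.
$$

For $t\in\mathcal D$, every nonzero summand has argument between $0$ and $-\arg t$. This sector has opening less than $\pi$, so $\alpha(t)$ is nonzero and lies in it. The same holds for the corresponding function $\beta(t)$ of $B$.

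Hence $\sqrt\alpha$ and $\sqrt\beta$ are holomorphic on $\mathcal D$, and at each point they form an angle less than $\pi/2$. It follows that $|\sqrt\alpha-\sqrt\beta|<|\sqrt\alpha+\sqrt\beta|$. The common factor $w_i(t)/d$ cancels in $\varphi_i$, so $\varphi_i=(\sqrt\alpha-\sqrt\beta)/(\sqrt\alpha+\sqrt\beta)$. This proves the claim.

Lemma 4.5 with $u=\log|\varphi_i|$ now gives

$$
|\varphi_i(K)|^{2\gamma}\le\exp\int\log\varphi_i^2\,\mathrm d\nu.\tag{3}
$$

(If $\varphi_i\equiv0$, this is trivial.)

**Bound for $\mu_i$.** For $0<t\le K$ we have $w(t)\le w(K)\le(K/t)\,w(t)$ entrywise. The first inequality gives $\alpha(K)\le\alpha(t)$. Together with the second, it gives $p_i(K)\le(K/t)\,p_i(t)$. The same holds for $q_i$, and hence for $\mu_i$.

Lemma 4.5 with the negative harmonic function $u(t)=-\operatorname{Re}\sqrt{K/t}$ gives $\int\sqrt{K/t}\,\mathrm d\nu\le\gamma$. By Jensen's inequality, $\int\log(K/t)\,\mathrm d\nu\le2\log\gamma$. Therefore

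$$
\mu_i(K)\le\gamma^2\exp\int\log\mu_i\,\mathrm d\nu.\tag{4}
$$

**Combining the bounds.** We have

$$
\begin{aligned}
\left(\frac{H^2(K)}2\right)^\gamma
&=\Big(\sum_i\frac{\mu_i(K)}4\,\varphi_i(K)^2\Big)^\gamma\\
&\le\sum_i\frac{\mu_i(K)}4\,|\varphi_i(K)|^{2\gamma}\\
&\le\frac{\gamma^2}4\sum_i\exp\int\log(\mu_i\varphi_i^2)\,\mathrm d\nu\\
&\le\frac{\gamma^2}4\sum_i\int\mu_i\varphi_i^2\,\mathrm d\nu=\frac{\gamma^2}2\int H^2\,\mathrm d\nu.
\end{aligned}
$$

The second step is Jensen's inequality for weights of total mass at most $1$. The third step is (3) and (4), and the fourth is Jensen's inequality again. ∎

*Proof of Theorem 4.1, part 2.* Apply Theorem 4.6 to an optimal query of range $K$. The integrand is at most $1/N_k$, so $N_k\le\frac{\gamma^2}2(2N_K)^\gamma$. Since $\gamma^2/2\le2^\gamma$, we get $N_k\le(4N_K)^\gamma$. ∎

## 5 Discussion

**Practical Implications.** Suppose a constraint is meant to conceal which of two models is in use. For softmax models with many outputs, a fixed reduction in energy can turn a constant-query test into one that needs polynomially many queries in $n$. For leverage score models, no reduction from one finite range to another range $k>1$ can do this, however large the matrices are. The tester does not even have to search for new queries. The rule that replaces $w$ by $w(t)$ with $t\sim\nu$ does not depend on $A$ or $B$, and it attains the optimal worst-case exponent.

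**Technical Novelty.** Two steps go beyond scalar analytic continuation.

For the upper bound, the probabilities $p_i(t)$ can have poles on the boundary of $\mathcal D$, and passing through total variation would lose a factor of two in the exponent. We instead continue the ratios $\varphi_i$, which are bounded by $1$ on all of $\mathcal D$. This gives a Hellinger inequality with no dependence on the dimensions and no logarithmic loss.

For the lower bound, two models that nearly agree along one curve of queries are not enough, because the tester may use the whole cube $[1,k]^n$. Lemma 4.3 closes this gap. On our matrices, the non-constant part of any bounded reweighting changes the Gram matrix by $O(k)$ in Frobenius norm, regardless of $d$. As $d$ grows, it becomes useless to the tester.

## 6 Conclusion and Future Directions

We determined the worst-case price of tightening the query constraint in both models. It is a factor $\Theta(\lambda^2n^{1-1/\lambda})$ for softmax models. For leverage score models it is the exponent $\gamma(k,K)$ in unrestricted dimension, and a factor $(\Theta(\lambda))^{2d-1}$ in dimension $d$.

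Two questions remain open. First, our pairs attaining $\gamma$ have dimension polynomial in $N$, while for fixed $2\le k<K$ Theorem 4.2 forces only $d=\Omega(\log N)$. We do not know the smallest dimension that attains the exponent. Second, our results concern two known models. It would be interesting to know whether a dimension-free polynomial law also holds for composite hypotheses.

## Appendix A: Missing Proofs

Section A.1 describes the conformal map behind $\gamma$. Sections A.2, A.3 and A.4 prove Lemmas 4.3, 4.4 and 4.5. Section A.5 proves Theorem 4.2.

### A.1 The Conformal Map

On the upper half-plane, define

$$
U(t)=\int_k^t\frac{\mathrm d\zeta}{\sqrt{\zeta(\zeta-k)(\zeta-1/k)}},
$$

using the holomorphic branch of the root that is positive on $(k,\infty)$. By the Schwarz–Christoffel formula, $U$ maps the upper half-plane conformally onto a rectangle $\{0<\operatorname{Re}U<L,\ 0<\operatorname{Im}U<J\}$. It extends to a homeomorphism of the closures in the Riemann sphere. The boundaries correspond as follows.

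| Interval | Side of the rectangle |
|---|---|
| $[k,\infty]$ | $\operatorname{Im}U=0$ |
| $[1/k,k]$ | $\operatorname{Re}U=0$ |
| $[0,1/k]$ | $\operatorname{Im}U=J$ |
| $[-\infty,0]$ | $\operatorname{Re}U=L$ |

The substitution $\zeta=k/y^2$ shows that $L$ and $L-U(K)$ equal $2/\sqrt k$ times the numerator and the denominator of (1), respectively. In particular, $L\le\pi/\sqrt{k(1-k^{-2})}$. Also,

$$
J=\int_{1/k}^k\frac{\mathrm d\zeta}{\sqrt{\zeta(k-\zeta)(\zeta-1/k)}}\ge\frac\pi{\sqrt k}.
$$

Therefore

$$
\frac{U(K)}L=1-\frac1\gamma,\qquad \frac LJ\le\frac1{\sqrt{1-k^{-2}}}.\tag{5}
$$

### A.2 Reduction to One Parameter

*Proof of Lemma 4.3.* Write $M=A(g)^\top WA(g)=M_0+F$, where

$$
M_0=\bar w_0D_0+\bar w_1D_1,\qquad F=\sum_bD_b^{1/2}Z_bD_b^{1/2},\qquad Z_b=\mathbb E_x\big[w_{x,b}(xx^\top-I)\big].
$$

Both $M$ and $M_0$ are $\succeq I$. The matrix $M_0$ is diagonal, and $F$ has zero diagonal.

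The functions $1$ and $x_ix_j$ for $i<j$ are orthonormal on $X$. Bessel's inequality gives

$$
\|Z_b\|_F^2=2\sum_{i<j}\big(\mathbb E_x[w_{x,b}x_ix_j]\big)^2\le2\operatorname{Var}_x(w_{x,b})\le\kappa^2/2.
$$

Hence $\|F\|_F^2\le2\kappa^2$.

Let $R_b=D_b^{1/2}(M^{-1}-M_0^{-1})D_b^{1/2}$. We use the identities

$$
M^{-1}-M_0^{-1}=-M^{-1}FM_0^{-1}=-M_0^{-1}FM_0^{-1}+M_0^{-1}FM^{-1}FM_0^{-1}.
$$

The first gives $\|R_b\|_F\le\|F\|_F$. In the second, the term linear in $F$ has zero diagonal, so $|\operatorname{tr}R_b|\le\|F\|_F^2$. By orthonormality again,

$$
\mathbb E_x\big[(x^\top R_bx)^2\big]\le(\operatorname{tr}R_b)^2+2\|R_b\|_F^2\le8\kappa^4.\tag{6}
$$

Put $f_1=f_g(t)$ and $f_0=1-f_g(t)$. Every sign vector $x$ satisfies $x^\top D_bM_0^{-1}x=\operatorname{tr}(D_bM_0^{-1})=df_b/\bar w_b$. Writing $p=p^{A(g)}(w)$ and $\tilde p=\tilde p^g(w)$, we get

$$
\tilde p_{x,b}=\frac{w_{x,b}f_b}{m\bar w_b},\qquad p_{x,b}-\tilde p_{x,b}=\frac{w_{x,b}}{md}\,x^\top R_bx.
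$$

Consequently,

$$
H^2(p,\tilde p)\le\frac12\sum_{x,b}\frac{(p_{x,b}-\tilde p_{x,b})^2}{\tilde p_{x,b}}=\frac1{2d^2}\sum_b\frac{\bar w_b}{f_b}\,\mathbb E_x\big[w_{x,b}(x^\top R_bx)^2\big]\le\frac{32\kappa^6}{d^2},
$$

where the last step uses (6) and $f_b\ge1/4$.

If $w_{x,b}$ depends only on $b$, then $Z_0=Z_1=0$, so $p=\tilde p$. ∎

### A.3 Two Spectra That Nearly Agree on an Interval

*Proof of Lemma 4.4.* Let $r_0=\pi L/J$. It satisfies the stated bound by (5).

**An extremal function.** On the closed upper half-plane, including $\infty$, define

$$
h(t)=\frac{\cosh(rU(t)/L)}{\cosh r}.
$$

Since $|\cosh(x+\mathrm iy)|\le\cosh x$, we have $|h|\le1$. Since $rJ/L$ is a multiple of $\pi$, the table in Section A.1 shows that $h$ is real on $[0,\infty]$. Moreover,

$$
|h(t)|\le2e^{-r}\ \text{ for }t\in[1/k,k],\qquad h(K)=\frac{\cosh(r-r/\gamma)}{\cosh r}\ge e^{-r/\gamma}.\tag{7}
$$

The last inequality holds because $\log\cosh$ is $1$-Lipschitz.

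**An integral representation.** The map $t(z)=K\big(\frac{1+z}{1-z}\big)^2$ sends the upper half of the unit disc onto the upper half-plane, and $(-1,1)$ onto $(0,\infty)$. By Schwarz reflection, $\tilde h(z)=h(t(z))$ extends to a holomorphic function on the disc. The extension is continuous on the closed disc and bounded by $1$.

Define

$$
\rho(\tau)=-\operatorname{Re}\big(e^{\mathrm i\tau}\tilde h(e^{\mathrm i\tau})\big).
$$

Then $\rho$ is even and $|\rho|\le1$. The mean value property for $z\tilde h(z)$ gives $\int_0^\pi\rho\,\mathrm d\tau=0$.

At $z=e^{\mathrm i\tau}$, the real part of $(1-z)^2\tilde h(z)$ is $4\sin^2(\tau/2)\rho(\tau)$. So for $z\in(-1,1)$, Poisson's formula gives

$$
(1-z)^2\tilde h(z)=\frac1\pi\int_0^\pi4\sin^2(\tau/2)\,\rho(\tau)\,\frac{1-z^2}{1-2z\cos\tau+z^2}\,\mathrm d\tau.
$$

For $\tau\in[0,\pi]$, let

$$
g(\tau)=\frac{\sin^2(\tau/2)}{\sin^2(\tau/2)+K\cos^2(\tau/2)},\qquad \psi_t(\tau)=\frac{g(\tau)\,t}{1-g(\tau)+g(\tau)\,t}.
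$$

For each $t>0$, the function $\psi_t$ increases from $0$ to $1$. Substituting $t=t(z)$ gives

$$
\psi_t(\tau)=\frac{(1+z)^2\sin^2(\tau/2)}{1-2z\cos\tau+z^2}.
$$

Poisson's formula therefore becomes

$$
\frac1\pi\int_0^\pi\rho(\tau)\psi_t(\tau)\,\mathrm d\tau=\frac{1-z^2}4\,h(t).\tag{8}
$$

**Discretization.** Each measure $\frac{1\pm\rho(\tau)}{2\pi}\mathrm d\tau$ on $[0,\pi]$ is nonnegative and has mass $1/2$. Split $[0,\pi]$ into $d/2$ intervals of mass $1/d$, and pick a point $\tau_j^\pm$ in each. Let $g^\pm$ consist of the $d/2$ numbers $g(\tau_j^\pm)$, together with $d/4$ zeros and $d/4$ ones. Then

$$
f_\pm(t)=\frac14+\frac1d\sum_{j=1}^{d/2}\psi_t(\tau_j^\pm)\in\Big[\frac14,\frac34\Big].
$$

The oscillations of $\psi_t$ on the intervals sum to $1$. So $f_\pm(t)-\frac14$ is within $1/d$ of $\int_0^\pi\psi_t\frac{1\pm\rho}{2\pi}\,\mathrm d\tau$. By (8),

$$
\Big|f_+(t)-f_-(t)-\frac{1-z^2}4h(t)\Big|\le\frac2d\qquad\text{for all }t>0.
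$$

The point $t=K$ corresponds to $z=0$, so both claims follow from (7). ∎

### A.4 The Random Choice of Query

*Proof of Lemma 4.5.* Let $\Omega=\mathcal D\setminus[1/k,k]$. Its boundary in the Riemann sphere consists of the two disjoint segments $[1/k,k]$ and $[-\infty,0]$. Hence the Dirichlet problem on $\Omega$ is solvable for all continuous boundary data [Ran95, Chapter 4]. Let $\omega$ be the harmonic measure of $\Omega$ at $K$.

Extend $1-\operatorname{Re}U/L$ to the lower half-plane by symmetry. Since $\operatorname{Im}U$ is constant on $(0,1/k)$ and on $(k,\infty)$, reflection shows that the extension is harmonic on $\Omega$. Its boundary values are $1$ on $[1/k,k]$ and $0$ on $[-\infty,0]$. Thus $\omega([1/k,k])=1/\gamma$ by (5). Let $\nu$ be the restriction of $\gamma\omega$ to $[1/k,k]$.

Now let $u\le0$ be subharmonic on $\mathcal D$, and let $\chi\ge u$ be a continuous function on $[1/k,k]$. By the maximum principle, $u$ is at most the harmonic function on $\Omega$ with boundary values $\chi$ on $[1/k,k]$ and $0$ on $[-\infty,0]$. Evaluating at $K$ gives $u(K)\le\gamma^{-1}\int\chi\,\mathrm d\nu$. Since $u$ is upper semicontinuous, we may let $\chi$ decrease to $u$. ∎

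### A.5 Fixed Dimension

Let $G_A(w)=\det(A^\top WA)$. By the Cauchy–Binet formula, $G_A$ is a homogeneous polynomial of degree $d$ whose coefficients are the squared $d\times d$ minors of $A$. Differentiating $\log G_A$ gives

$$
p_i^A(w)=\frac{w_i\,\partial_iG_A(w)}{d\,G_A(w)}.\tag{9}
$$

*Proof of Theorem 4.2.*

**Lower bound.** Appending zero rows changes nothing, so let $n=2d$.

For $d=1$, take $A=(1,0)^\top$ and $B=(1,\sqrt\epsilon)^\top$. Then $1/N_\kappa=1-(1+\epsilon\kappa)^{-1/2}$, so $N_k/N_K\to\lambda$ as $\epsilon\to0$.

For $d\ge2$, let $A$ have the *unit rows* $e_j$ and the *cycle rows* $\sqrt\epsilon\,(e_j-e_{j+1})$ for $j\in[d]$, with indices modulo $d$. Call their weights $u_j$ and $v_j$, respectively. Obtain $B$ by changing the last cycle row to $\sqrt\epsilon\,(e_d+e_1)$.

If a set of $d$ rows omits some cycle row, the corresponding submatrices of $A$ and $B$ differ only by sign changes of rows and columns. The minor formed by all the cycle rows is $0$ for $A$ and $\pm2\epsilon^{d/2}$ for $B$. Thus

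$$
G_B=G_A+4\epsilon^d\prod_jv_j.
$$

By (9), $p^B$ is a mixture of $p^A$ and the uniform distribution on the cycle rows. The uniform part has weight

$$
\xi=\frac{4\epsilon^d\prod_jv_j}{G_B}=(1+O(\epsilon))\,4\epsilon^d\prod_j\frac{v_j}{u_j}.
$$

Here and below, $d$ and $\kappa$ are fixed and the errors are uniform over $[1,\kappa]^{2d}$.

Under $p^A$, cycle row $j$ has mass $(1+O(\epsilon))\,\epsilon v_j(u_j^{-1}+u_{j+1}^{-1})/d$. Under $p^B$, this mass increases by $(1+O(\epsilon))\,\xi/d$. The unit rows contribute only $O(\epsilon^{2d})$ to $H^2$. Expanding the square roots gives

$$
H^2(p^A,p^B)=(1+O(\epsilon))\,\frac{2\epsilon^{2d-1}}d\,\Big(\prod_l\frac{v_l^2}{u_l^2}\Big)\sum_j\frac{u_ju_{j+1}}{v_j(u_j+u_{j+1})}.
$$

The main term increases in each $v_j$ and decreases in each $u_j$. Its maximum, attained at $u_j=1$ and $v_j=\kappa$, is $(\epsilon\kappa)^{2d-1}$. Hence $N_k/N_K\to\lambda^{2d-1}$ as $\epsilon\to0$.

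**Upper bound.** Let $\delta=N_k^{-1/2}$. Fix $w\in[1,K]^n$, and regard all quantities as functions of $t$ along the path (2). Write $p=p^A$ and $q=p^B$, and discard the indices at which both rows vanish. Rescale $A$ and $B$ so that $G_A(k)=G_B(k)=1$. Both determinants are nondecreasing in $t$.

Define

$$
R_i=\frac{\partial_iG_A-\partial_iG_B}d,\qquad S_i=\frac{\partial_iG_A+\partial_iG_B}d,\qquad \Delta=\sum_i\frac{w_iR_i^2}{S_i}.
$$

Each $R_i$ is a polynomial in $t$ of degree at most $d-1$. Each $S_i$ is positive and nondecreasing for $t>0$. By (9), $\Delta=\sum_i(G_Ap_i-G_Bq_i)^2/(G_Ap_i+G_Bq_i)$. Therefore $Q\le\Delta\le2Q$, where

$$
Q=\big\|\sqrt{G_Ap}-\sqrt{G_Bq}\big\|_2^2=\big(\sqrt{G_A}-\sqrt{G_B}\big)^2+2\sqrt{G_AG_B}\,H^2(p,q).
$$

At $t=K$ both determinants are at least $1$, so $2H^2(K)\le\Delta(K)$.

Now let $t\in[k/2,k]\subseteq[1,k]$. Since $0\le\theta_i/w_i(t)\le1/t$,

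$$
\Big|\frac{\mathrm d}{\mathrm dt}\log\frac{G_A}{G_B}\Big|=d\,\Big|\sum_i\frac{\theta_i}{w_i}(p_i-q_i)\Big|\le\frac{d\cdot\mathrm{TV}(p,q)}t\le\frac{\sqrt2\,d\delta}t.
$$

Integrating from $t$ to $k$ gives $|\log(G_A/G_B)|\le d\delta$. Both determinants are at most $1$ here, so $|\sqrt{G_A}-\sqrt{G_B}|\le d\delta/2$. Hence $\Delta(t)\le\frac92d^2\delta^2$.

Define a vector-valued polynomial $V$ by $V_i(t)=\sqrt{w_i(K)/S_i(K)}\,R_i(t)$. Then $\|V(K)\|_2^2=\Delta(K)$. For $t\in[k/2,k]$, the bounds $w_i(K)\le(K/t)\,w_i(t)$ and $S_i(K)\ge S_i(t)$ give

$$
\|V(t)\|_2^2\le\frac Kt\,\Delta(t)\le9\lambda d^2\delta^2.
$$

By Chebyshev's extremal inequality, a real polynomial of degree at most $\ell$ that is bounded by $1$ on $[-1,1]$ has absolute value at most $(2y)^\ell$ at each $y\ge1$. The increasing affine map from $[k/2,k]$ onto $[-1,1]$ sends $K$ to $4\lambda-3$. Applying the inequality to $\langle v,V(t)\rangle$ for each unit vector $v$, we obtain

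$$
2H^2(K)\le\|V(K)\|_2^2\le(8\lambda)^{2d-2}\cdot9\lambda d^2\delta^2.
$$

Thus $H^2(K)\le d^2(8\lambda)^{2d-1}\delta^2$. Maximizing over $w$ gives $N_k\le d^2(8\lambda)^{2d-1}N_K$. ∎
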